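# Wide Hierarchical Bayesian Meta-Learners Attain the Risk of the Oracle Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Hospedales bound the Hellinger risk of their Normal-Inverse-Wishart (NIW) meta-learner by an approximation error plus, up to logarithms, the number of network weights divided by the number $n$ of examples per episode. We replace this parameter count by a comparison with an oracle that knows the task distribution. Consider any distribution of bounded Gaussian regression tasks with a common input law, and any sufficiently wide network with at least two hidden layers. Every near-minimizer of the unchanged NIW objective has risk at most four times the Bayes risk for $n/2$ examples, plus $O(\sqrt{\log n/n})$. The underlying inequality is two-sided: if the risk of the oracle posterior is asymptotic to $cn^{-a}$ with $0<a<1/2$, the ratio of the two risks tends to one. Down-weighting the likelihood reduces the remainder to $O(\log n/n)$, and a vanishing amount of down-weighting attains the oracle posterior's constant in log-loss for every $a<1$. For general backbones and the unchanged objective, we show that a square-root remainder is necessary even at the global optimum.

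## 1. Introduction

Few-shot learning asks for a good predictor from a small sample, on the premise that many related tasks have been seen before. A guarantee for a few-shot learner should therefore reflect how much those tasks reveal about a new one.

Hierarchical Bayesian models express this premise through a shared prior. Kim and Hospedales [12] make the idea practical for deep networks, using a Gaussian posterior for each episode and an NIW distribution over the prior. For regression with a network of $G$ parameters and $L$ hidden layers of width $M$, their Theorem 4.2 (in its detailed form, Theorem A.2) bounds the squared Hellinger risk by

$$O\Big(\frac1n+r_n\log^{2\beta}n+\lambda^*\Big),\qquad r_n=\frac Gn\Big((L+1)\log M+\log\big(S_x\sqrt{n/G}\big)\Big).\tag{1}$$

Here $\beta>1$, $S_x$ is the input dimension, and $\lambda^*$ is the task-averaged squared sup-norm approximation error.

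The task distribution enters (1) only through $\lambda^*$ and the constants. The rate is that of learning one task in isolation, and it is vacuous when $G\ge n$. A stronger benchmark is the posterior under the true task distribution. It is not evident that the method can reach it: the learned prior is a diagonal Gaussian, the posteriors are Gaussian, and the objective never evaluates a held-out example.

In this paper we show that wide networks do reach it. Our contributions are: (i) a two-sided comparison with the oracle posterior, valid for every backbone and governed by the gap between the objective and the entropy of an episode; (ii) a proof that wide networks make this gap logarithmic, which removes both $G$ and $\lambda^*$ from the bound; (iii) a fast remainder for a tempered objective, and a lower bound for the original one.

## 2. Problem Setup

We use the regression setting of [12, Appendix A.2]. A task is a random pair $\mathcal T=(\nu,f)$, where $\nu$ is an input law on $\mathbb R^{S_x}$ and $f:\mathbb R^{S_x}\to\mathbb R^S$. Tasks range over a standard Borel space, and all maps are jointly measurable. Given the task, an episode $D$ consists of $n$ independent pairs

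$$x_j\sim\nu,\qquad y_j=f(x_j)+\sigma\xi_j,\qquad \xi_j\sim\mathcal N(0,\mathrm{Id}),$$

with $\sigma$ known and noise independent of the inputs. We assume $\mathbb E\|f(x_1)\|^2<\infty$. We write $D_k$ for the first $k$ pairs and $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. Logarithms are natural.

For a function $u$, let $p_u(y|x)=\mathcal N(y;u(x),\sigma^2\mathrm{Id})$ and $l(u)=-\sum_j\log p_u(y_j|x_j)$. Then $\mathbb E\,l(f)=nh$, where $h=\frac S2\log(2\pi e\sigma^2)$. The squared Hellinger distance is

$$d^2(u,v)=1-\int e^{-\|u(x)-v(x)\|^2/(8\sigma^2)}\,\nu(dx).\tag{2}$$

**Oracle benchmarks.** The *oracle posterior* $\Pi_k$ is the conditional law of $f$ given $(\nu,D_k)$. Denote its mean by $\bar f_k$, and define:

- $\mathcal P_k=\mathbb E\,d^2(f',f)$, the risk of a fresh draw $f'\sim\Pi_k$.
- $\mathcal B_k=\inf\mathbb E\,d^2(\hat f,f)$, the Bayes risk over randomized estimators based on $(\nu,D_k)$.
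- $\mathcal E_k=\mathbb E\|f-\bar f_k\|_\nu^2/(2\sigma^2)$, the excess log-loss of $\bar f_k$. A draw from $\Pi_k$ has excess log-loss $2\mathcal E_k$.
- $I_k=I(f;D_k\mid\nu)$ and $\iota_k=I_{k+1}-I_k$.

The increment $\iota_k$ is the KL risk of the predictive density $\int p_u\,\Pi_k(du)$, which minimizes that risk. Hence $\iota_k\le\mathcal E_k$, the sequence $\iota_k$ is nonincreasing, and $\iota_k\le I_n/(k+1)$ for $k<n$.

The oracle is told $\nu$, whereas the learner is not. We account for this through $J_n=I(\nu;D)$, which is zero when all tasks share an input law.

## 3. Main Approach

**Normal-Inverse-Wishart model.** A backbone is a family $f_\theta$, $\theta\in\mathbb R^G$. Following [12], let $\phi=(\mu,\Sigma)$ and $p(\theta|\phi)=\mathcal N(\theta;\mu,\Sigma)$. A feasible point $q$ has two parts. One is an NIW law $q(\phi)$ with parameters $(m_0,V_0,l_0,n_0)$ and diagonal $V_0$. The other assigns a Gaussian $q_D$ to each episode. Unless stated otherwise, our results hold whether the covariances of the $q_D$ are restricted to be diagonal or not.

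**Variational objective.** Expectations run over the task, the episode and $\theta\sim q_D$. For $0<\alpha\le1$, set

$$\epsilon_\alpha(q)=\alpha\,\mathbb E\,l(f_\theta)+\mathcal K,\qquad \mathcal K=\mathbb E\,\mathbb E_{q(\phi)}\mathrm{KL}\big(q_D\,\|\,p(\cdot|\phi)\big).\tag{3}$$

The case $\alpha=1$ is the infinite-episode objective, Eq. (9) of [12]. We consider only points with finite objective. An *$\eta$-minimizer* is a point within $\eta$ of the infimum. The quantity bounded in (1) is

$$\mathcal R=\mathbb E\,d^2(f_\theta,f).$$

A test episode has the same law as a training episode, so $\mathcal R$ is also the meta-test risk of the rule $D\mapsto q_D$.

With $\pi_0=\mathcal N(m_0,V_0/n_0)$, the closed form in [12, Appendix B.2] can be rewritten as

$$\mathbb E_{q(\phi)}\mathrm{KL}\big(q_D\|p(\cdot|\phi)\big)=\mathrm{KL}(q_D\|\pi_0)+\tfrac12\Big[G\log\tfrac{n_0}2-\psi_G\big(\tfrac{n_0}2\big)+\tfrac G{l_0}\Big].\tag{4}$$

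Here $\psi_G$ is the multivariate digamma function. The bracket is nonnegative and vanishes as $n_0,l_0\to\infty$. To bound $\inf\epsilon_\alpha$ from above, we may therefore use any diagonal Gaussian prior.

**Overfit and gap.** Our analysis uses

$$\Delta=nh-\mathbb E\,l(f_\theta),\qquad \Gamma_\alpha=\epsilon_\alpha(q)-\alpha nh-I_n=\mathcal K-\alpha\Delta-I_n,\qquad\Gamma=\Gamma_1.\tag{5}$$

The *overfit* $\Delta$ measures how far the training loss falls below the noise level. The *gap* $\Gamma$ is the excess of the objective over $nh+I_n$, the entropy of the labels given the inputs and $\nu$.

### 3.1 Interpretation

**A small gap forces the oracle's risk.** If $\Gamma$ is small, the episode looks as though $f_\theta$ had generated it. Fit the oracle on $k$ examples and score it on the rest. The score then estimates both the oracle's distance to $f$ and its distance to $f_\theta$, so the two distances must nearly agree. This split occurs only in the proof.

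**Width makes the gap small.** An episode can be encoded by a well-fitting function at a cost of about $I_n+\log(1+I_n)$ nats. One bias parameter can store the index of that function, and the rest of the network can decode it.

## 4. Theoretical Analysis

**Generalization error bounds.** We state the main result first, followed by its two ingredients. Proofs are in the Appendix.

*Assumption W.* The inputs lie in a compact set, and $\|f(x)\|\le F$ for all tasks and inputs. The backbone is a multilayer perceptron (MLP) with $L\ge2$ hidden layers of width $M$ and a 1-Lipschitz, non-affine activation.

Gaussian weights do not stay in the box $\|\theta\|_\infty\le B$ used in [12], so we leave them unconstrained. For ReLU, Theorem 4.1 also holds if the weights are clipped to the box before evaluation.

When $\|f\|\le F$, let $\tilde f_\theta(x)$ be the projection of $f_\theta(x)$ onto the ball of radius $F$. Its test log-loss is $h+\mathcal L$, where $\mathcal L=\mathbb E\|\tilde f_\theta-f\|_\nu^2/(2\sigma^2)$. Put $A=2+n(S+4F^2/\sigma^2)$ and

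$$\gamma_n=J_n+\log(1+I_n+J_n)+\tfrac12\log\log A+6.\tag{6}$$

We assume $J_n<\infty$ wherever $\gamma_n$ appears. Since $I_n\le nF^2/(2\sigma^2)$, a shared input law gives $\gamma_n=O(\log n)$.

**Theorem 4.1 (Oracle bounds for wide networks).** *Under Assumption W, for every $n\ge1$ and $\alpha\in(0,1]$ there is a finite $M_*$ such that the following hold for all $M\ge M_*$, all $\eta$-minimizers of $\epsilon_\alpha$, and all $0\le k<n$.*

*(i) If $\alpha=1$, set $\delta=(4/3)^{S/2}\sqrt{(\gamma_n+\eta)/(2(n-k))}$. Then*

$$|\mathcal R-\mathcal P_k|\le\delta+\sqrt{(\mathcal P_k+2\delta)(\mathcal P_k-\mathcal P_n)},\tag{7}$$

$$\mathcal B_n\le\mathcal R\le4\mathcal B_k+2\delta.\tag{8}$$

*(ii) If $\alpha=1-s(n-k)/n$ with $0<s<1$, set $\rho=\frac{\gamma_n+\eta}{(1-\alpha)n}$ and $\kappa_s=\frac1{1-s}+\frac{2sF^2}{\sigma^2}$. Then*

$$\mathcal E_n\le\mathcal L\le\mathcal E_n+\Big(\sqrt{\kappa_s(\mathcal E_k+\rho)}+\sqrt{\mathcal E_k-\mathcal E_n}\Big)^2.\tag{9}$$

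*For $s=1/2$ we also have*

$$\mathcal R\le2\iota_k+\rho.\tag{10}$$

**Theorem 4.2 (From gap to risk).** *For every backbone and every feasible point, $\Gamma\ge0$ and the following hold for $0\le k<n$.*

*(a) Inequalities (7) and (8) hold with $\delta=(4/3)^{S/2}\sqrt{\Gamma/(2(n-k))}$.*

*(b) Let $\rho=\frac\Delta n+\frac{\Gamma}{s(n-k)}$. Then (10) holds for $s=1/2$. If $\|f\|\le F$, then (9) holds for all $0<s<1$.*

*(c) $\Delta\le\sqrt{nS\Gamma}$.*

Parts (b) and (c) also give a log-loss bound for the original objective, with leading term $h$. By comparison, the bound $2\inf\epsilon_1/n$ in Theorem 4.1 of [12] is at least $2h+2I_n/n$.

**Theorem 4.3 (The gap of a wide network).** *Under Assumption W, $\inf_q\Gamma_\alpha<\gamma_n$ for all sufficiently large $M$.*

*More explicitly, take ReLU and $L\ge3$. Let $u_1,\dots,u_K$ be ReLU networks with $L-1$ hidden layers of width $M_0$, bounded by $F$ on the inputs. If $M\ge K\max(M_0+2,2S)$, then*

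$$\inf_q\Gamma_\alpha<\gamma_n+\frac n{2\sigma^2}\,\mathbb E\min_c\|f-u_c\|_\nu^2.$$

**Networks of any width.** Theorem 4.2 also recovers the parameter-counting rate, without the multiplier $\log^{2\beta}n$ in (1).

**Corollary 4.4.** *Consider an MLP with weights clipped to $[-B,B]$, and suppose $\sup_x\|f_\theta(x)-f_{\theta'}(x)\|\le\Lambda\|\theta-\theta'\|_\infty$. Let $\ell=\log(1+nB\Lambda/\sigma)$. Every $\eta$-minimizer of $\epsilon_1$ satisfies*

$$\mathcal R\le\frac{4\lambda^*}{\sigma^2}+\frac{G(5\ell+7)+4\eta}{n}.$$

For inputs in the unit cube, one can take $\log\Lambda=O(L\log(2+BM)+\log S_x)$.

**Sharpness.** The order $\sqrt{\Gamma/n}$ in Theorem 4.2(a) cannot be improved, however accurately the objective is minimized.

**Theorem 4.5 (Lower bound).** *Allow full posterior covariances. For every $n\ge1$ and $0<\gamma\le2\cdot10^{-4}$, there are a linear backbone and a task distribution with $S=\sigma=1$ and $J_n=0$ such that:*

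- *every task is represented exactly, and $\mathcal P_k\le1/(k+1)$ for $k\le n$;*
- *$\inf_q\Gamma\le\gamma/2$;*
- *every feasible point with $\Gamma\le\gamma$ has $\mathcal R\ge10^{-5}\sqrt{\gamma/n}$.*

**Finitely many episodes.** Suppose the $N$-episode objective, Eq. (8) of [12] with likelihood weight $\alpha$, is minimized to within $N\eta$. Then Theorem 4.1 holds with $\gamma_n+C/N$ in place of $\gamma_n$, for the expected risk at fresh inputs averaged over the $N$ observed tasks (Appendix B.2). The constant $C$ is independent of $N$ but depends on the width.

## 5. Related Work

Bounds for untempered variational posteriors are usually expressed through entropy or testing conditions [3, 15, 16], and (1) is of this kind. Tempering removes those conditions [2, 5, 20], and localization can remove logarithms [11]. These results measure complexity relative to a given model and prior. In view of them, we claim little novelty for Corollary 4.4.

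For meta-learning, Riou et al. [17] learn a prior at cost $O(1/N)$, with bounded losses and exact Gibbs posteriors. Their rate for Gaussian priors contains $G\log n/n$ unless the tasks nearly coincide. Their finite-$N$ guarantee covers unseen tasks, which ours does not. Baxter [4] and Xu and Raginsky [19] analyze oracle benchmarks like ours for exact Bayesian inference. Li and Yang [14] approximate Bayes rules by training on simulated tasks whose parameters are known. We know of no earlier result identifying the risk of every near-minimizer of (3) with that of the oracle posterior.

Several ingredients are borrowed. The information-theoretic decomposition of the ELBO is from [1, 9]. The exponential moment behind Theorem 4.2(b) is the one in [5, 20], which we apply under the model's law instead of the true law. Its relation between training and test error resembles Watanabe's asymptotic equations of state [18].

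Theorem 4.3 uses the one-shot coding argument of Li and El Gamal [13]. Related codes compress variational posteriors in [8]. Driving an almost deterministic network by one random first-layer unit is an idea of Farquhar et al. [6]; see also Foong et al. [7]. Those two works establish expressiveness, without showing that the ELBO favors the resulting distributions.

## 6. Evaluation

We report no experiments and instead evaluate the bounds on three families of tasks. Throughout, the input law is shared and $\eta\le1$.

### 6.1 Power-Law Learning Curves

Assume W and $M\ge M_*$, and take $n-k=\lceil n/\log n\rceil$.

**Original objective.** Suppose $\mathcal P_n\sim cn^{-a}$ with $0<a<1/2$. Then $\mathcal P_k\sim\mathcal P_n$ and $\delta=O(\log n/\sqrt n)$, so (7) gives

$$\mathcal R/\mathcal P_n\to1.$$

**Tempered objective.** Suppose $\mathcal E_n\sim cn^{-a}$ with $0<a<1$, and set $\alpha=1-1/\log^2n$. Then $s\to0$ and $\rho=O(\log^3n/n)$, so (9) gives

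$$\mathcal L\le(2+o(1))\,\mathcal E_n.$$

This matches the excess log-loss of a draw from the oracle posterior.

### 6.2 Low-Dimensional Task Families

Let the tasks be bounded ReLU networks with $L-1\ge2$ hidden layers of width $M_0$. Suppose they are indexed by $w\in[0,1]^r$, Lipschitz in sup-norm, with an arbitrary law for $w$ and $r$ fixed.

A grid of $K=O(n^{r/2})$ tasks gives $\min_c\|f-u_c\|_\nu^2\le\sigma^2/n$. Conditioning on the nearest grid point shows $I_n\le\log K+1/2$. Theorem 4.3 therefore gives $\inf\Gamma_\alpha\le O(\log\log n)$ at all widths above $O(M_0n^{r/2})$. For even $n$ and $\alpha=3/4$, Theorem 4.2(b) yields

$$\mathcal R\le2\iota_{n/2}+O(\log\log n/n).$$

### 6.3 Gaussian Process Tasks

Let $f=b_0+\sum_{j\ge1}z_jb_j$, with independent standard normal $z_j$ and $\sum_{j\ge0}\|b_j\|_\nu^2<\infty$. Keep the inputs and backbone of Assumption W, and allow full posterior covariances. Then $\inf\Gamma\to0$ as $M\to\infty$ (Appendix B.3). By Theorem 4.2(a), $\eta$-minimizers of the original objective satisfy

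$$\limsup_{M\to\infty,\ \eta\to0}|\mathcal R-\mathcal P_{n-1}|\le\sqrt{\mathcal P_{n-1}(\mathcal P_{n-1}-\mathcal P_n)}$$

for every fixed number of shots $n$.

## 7. Conclusion

For wide networks, the risk of the NIW meta-learner is governed by the Bayes risk of the task distribution, and further width does not weaken the guarantee.

The results concern Gaussian regression and global near-minimizers. The threshold $M_*$ depends on $n$ and the task distribution, and our construction is exponential in the dimension of the task family. The constant in (6) is too large for the bound to be informative at very small $n$, and $J_n$ can be large when input laws vary. Finally, Theorem 4.5 uses a linear backbone. We do not know whether a square-root remainder persists at the exact optimum of a wide MLP.

# Appendix

**Table of Contents**

- Proofs for Generalization Error Bounds (Sec. A): change of measure, gap to risk, wide networks, any width, lower bound.
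- Detailed Derivations (Sec. B): latent-variable embedding, finitely many episodes, Gaussian processes.

## A. Proofs for Generalization Error Bounds

### A.1 Change of Measure

Let $\bar q$ be the marginal law of $\theta$. By (4),

$$\mathcal K\ge\mathbb E\,\mathrm{KL}(q_D\|\pi_0)=I(\theta;D)+\mathrm{KL}(\bar q\|\pi_0).\tag{11}$$

The rest of this subsection and Section A.2 use only three properties of the learner:

- $\theta$ is independent of the task given $D$;
- $\mathbb E\,l(f_\theta)<\infty$;
- $I(\theta;D)\le\mathcal K<\infty$.

Let $\mathbb Q$ be the true law of $(\nu,D,\theta)$. Define a second law $\mathbb M$ by drawing $\nu$ and the inputs as before, drawing $\theta\sim\bar q$ independently, and generating the labels from $p_{f_\theta}$.

**Lemma A.1.** *We have $0\le\mathrm{KL}(\mathbb Q\|\mathbb M)=I(\theta;D)-\Delta-I_n\le\Gamma$. For every $\mathbb Q$-integrable $Z$,*

$$\mathbb E_{\mathbb Q}Z\le\Gamma+\log\mathbb E_{\mathbb M}e^Z.\tag{12}$$

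*Proof.* Let $p(y_{1:n}|x_{1:n},\nu)$ be the true conditional density of the labels. Then

$$\log\frac{d\mathbb Q}{d\mathbb M}=\log\frac{dq_D}{d\bar q}(\theta)+l(f_\theta)+\log p(y_{1:n}|x_{1:n},\nu).$$

The three terms have expectations $I(\theta;D)$, $nh-\Delta$ and $-nh-I_n$. This proves the first claim, and (12) follows from the Donsker–Varadhan inequality. ∎

### A.2 Proof for the Gap-to-Risk Bound (Theorem 4.2)

Write $m=n-k$.

**Part (a).** In $L^2(\nu\otimes dy)$, let $\Psi_u=\sqrt{p_u}$. These are unit vectors, and $\langle\Psi_u,\Psi_v\rangle=1-d^2(u,v)$. Abbreviate $\Psi_{f_\theta}$ to $\Psi_\theta$, and put $\mu_k=\int\Psi_u\,\Pi_k(du)$. Since $\mu_k$ is the conditional mean of $\Psi_f$,

$$\mathbb E\langle\Psi_f,\mu_k\rangle=\mathbb E\|\mu_k\|^2=1-\mathcal P_k,\qquad\mathbb E\|\mu_n-\mu_k\|^2=\mathcal P_k-\mathcal P_n.$$

Let $c_S=(4/3)^{S/2}$ and define

$$T=\frac{c_S}m\sum_{j>k}\int e^{-\|y_j-u(x_j)\|^2/(6\sigma^2)}\,\Pi_k(du).$$

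Gaussian convolution gives $c_S\,\mathbb E_\xi e^{-\|a+\sigma\xi\|^2/(6\sigma^2)}=e^{-\|a\|^2/(8\sigma^2)}$ for every $a\in\mathbb R^S$. Hence $\mathbb E_{\mathbb Q}T=\mathbb E\langle\Psi_f,\mu_k\rangle=\mathbb E\|\mu_k\|^2$.

Under $\mathbb M$, given $(\nu,\theta,D_k)$, the statistic $T$ is an average of $m$ independent variables in $[0,c_S]$ with mean $\langle\Psi_\theta,\mu_k\rangle$. Hoeffding's lemma gives

$$\log\mathbb E_{\mathbb M}e^{t(T-\langle\Psi_\theta,\mu_k\rangle)}\le t^2c_S^2/(8m)\qquad(t\in\mathbb R).$$

Apply (12) with both signs of $t$ and optimize over $|t|$:

$$|\mathbb E\langle\Psi_\theta-\mu_k,\mu_k\rangle|\le c_S\sqrt{\Gamma/(2m)}=\delta.\tag{13}$$

It follows that

$$\mathbb E\|\Psi_\theta-\mu_k\|^2=1-\mathbb E\|\mu_k\|^2-2\,\mathbb E\langle\Psi_\theta-\mu_k,\mu_k\rangle\le\mathcal P_k+2\delta.$$

Conditional independence gives $1-\mathcal R=\mathbb E\langle\Psi_\theta,\mu_n\rangle$. Also $\mathbb E\langle\mu_k,\mu_n-\mu_k\rangle=0$. Therefore

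$$\mathcal P_k-\mathcal R=\mathbb E\langle\Psi_\theta-\mu_k,\mu_k\rangle+\mathbb E\langle\Psi_\theta-\mu_k,\mu_n-\mu_k\rangle.$$

Now (13) and Cauchy–Schwarz prove (7).

The square root in (7) is at most $\mathcal P_k+\delta$, so $\mathcal R\le2\mathcal P_k+2\delta$. Any estimator $\hat f$ based on $(\nu,D_k)$ satisfies

$$1-\mathbb E\,d^2(\hat f,f)=\mathbb E\langle\Psi_{\hat f},\mu_k\rangle\le\sqrt{1-\mathcal P_k}\le1-\mathcal P_k/2.$$

Thus $\mathcal P_k\le2\mathcal B_k$, which gives the upper bound in (8). The lower bound holds by the definition of $\mathcal B_n$.

**Part (b).** Permute the examples uniformly at random before giving them to the learner. This changes neither $\Delta$ nor the joint law of $(\mathcal T,\theta)$. It does not increase $I(\theta;D)$, because mutual information is convex in the channel. So we may assume that each example contributes $\Delta/n$ to the overfit.

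Let $\hat p(y|x)$ be a conditional density built from $(\nu,D_k)$, with finite KL risk $r=\mathbb E\log\frac{p_f}{\hat p}(y_n|x_n)$. Define

$$H_s=1-\iint p_{f_\theta}^{1-s}\,\hat p^{\,s}\,dy\,d\nu,\qquad Z=mH_s+s\sum_{j>k}\log\frac{\hat p}{p_{f_\theta}}(y_j|x_j).$$

Then $\mathbb E_{\mathbb M}[e^Z\mid\nu,\theta,D_k]=e^{mH_s}(1-H_s)^m\le1$. Under $\mathbb Q$, each logarithm in the sum has mean $-r-\Delta/n$. By (12),

$$\mathbb E H_s\le s(r+\Delta/n)+\Gamma/m=s(r+\rho).\tag{14}$$

For (10), take $s=1/2$ and let $\hat p$ be the oracle predictive density, so that $r=\iota_k$. Then $H_{1/2}$ is the squared Hellinger distance from $p_{f_\theta}$ to $\hat p$. Squared Hellinger distance is at most half the KL divergence, so the triangle inequality gives

$$\mathcal R\le2\,\mathbb EH_{1/2}+\iota_k\le2\iota_k+\rho.$$

For (9), take $\hat p=p_{\bar f_k}$, so that $r=\mathcal E_k$ and

$$H_s=\int\Big(1-e^{-s(1-s)\|f_\theta-\bar f_k\|^2/(2\sigma^2)}\Big)d\nu.$$

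Since $\bar f_k$ takes values in the ball of radius $F$, replacing $f_\theta$ by $\tilde f_\theta$ can only decrease the integrand. Set $v(x)=\|\tilde f_\theta(x)-\bar f_k(x)\|^2/(2\sigma^2)$, which is at most $2F^2/\sigma^2$. The inequality $1-e^{-t}\ge t/(1+t)$ gives $1-e^{-s(1-s)v}\ge sv/\kappa_s$. Hence (14) implies

$$\mathbb E\|\tilde f_\theta-\bar f_k\|_\nu^2/(2\sigma^2)\le\kappa_s(\mathcal E_k+\rho).$$

Conditional independence and the orthogonality of conditional expectations give

$$\mathcal L=\mathcal E_n+\frac{\mathbb E\|\tilde f_\theta-\bar f_n\|_\nu^2}{2\sigma^2},\qquad\frac{\mathbb E\|\bar f_n-\bar f_k\|_\nu^2}{2\sigma^2}=\mathcal E_k-\mathcal E_n.$$

Minkowski's inequality now proves (9).

**Part (c).** Let $\chi=\sum_j\|y_j-f_\theta(x_j)\|^2/\sigma^2$, so that $\Delta=\mathbb E_{\mathbb Q}(nS-\chi)/2$. Under $\mathbb M$, $\chi$ is chi-squared with $nS$ degrees of freedom. For $t>0$,

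$$\log\mathbb E_{\mathbb M}e^{t(nS-\chi)/2}=\tfrac{nS}2\big(t-\log(1+t)\big)\le nSt^2/4.$$

By (12), $\Delta\le\Gamma/t+nSt/4$. Optimizing over $t$ finishes the proof. ∎

### A.3 Proofs for Wide Networks (Theorems 4.3 and 4.1)

We use the strong functional representation lemma [13, Theorem 1 and Eq. (1)]. For Polish-valued $(X,Y)$ with $I=I(X;Y)<\infty$, it states that $Y$ can be represented as a function of $(X,U)$, with $U$ independent of $X$ and $H(Y|U)\le I+\log_2(1+I)+4$ in bits. In nats, this implies

$$H(Y|U)\le I+\log(1+I)+3.2.$$

**A discrete code.** Fix functions $u_1,\dots,u_K$ bounded by $F$. Let $C$ be the first index minimizing $\|f-u_c\|_\nu$, and put $\lambda=\mathbb E\|f-u_C\|_\nu^2$ and $\bar I=I_n+J_n$. Since $C$ is a function of the task,

$$\mathbb E\,l(u_C)=nh+\frac{n\lambda}{2\sigma^2},\qquad I(C;D)\le\bar I.$$

Apply the lemma to $(D,C)$. Fix a value of $U$ at which $\alpha$ times the conditional loss, plus the conditional entropy, is no larger than its average. This yields a deterministic map $c(D)$ with

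$$\alpha\,\mathbb E\,l(u_{c(D)})+H(c(D))\le\alpha nh+\frac{n\lambda}{2\sigma^2}+\bar I+\log(1+\bar I)+3.2.\tag{15}$$

**A Gaussian code.** Let $w_c=\mathbb P(c(D)=c)$, and discard indices with $w_c=0$. Partition $[0,1]$ into intervals of lengths $w_c$, with centers $a_c$. Set $t=\sqrt{2\log A}$ and $\tau_c=w_c/(4t)$.

Give a scalar $z$ the prior $\mathcal N(1/2,1)$, and the posterior $\mathcal N(a_c,\tau_c^2)$ when $c(D)=c$. The KL divergence is

$$\tfrac12\big((a_c-\tfrac12)^2+\tau_c^2-1\big)-\log\tau_c\le\log(1/w_c)+\log(4t).$$

Its mean is at most $H(c(D))+\frac12\log\log A+1.74$.

Let $\beta_c(z)=(4F/w_c)(|z-a_c|-w_c/4)_+$, and define coordinatewise

$$g(z,x)=\sum_c\Big[\big(u_c(x)-\beta_c(z)\big)_+-\big(-u_c(x)-\beta_c(z)\big)_+\Big].$$

Term $c$ vanishes unless $|z-a_c|<w_c/2$, so at most one term is nonzero and $\|g\|\le F$. Moreover, $g(z,\cdot)=u_c$ whenever $|z-a_c|\le w_c/4$.

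Given the task and the episode, the last condition fails for $c=c(D)$ with probability at most $e^{-t^2/2}=1/A$. On failure,

$$l(g(z,\cdot))-l(u_c)\le\sum_j\frac{(2F+\sigma\|\xi_j\|)^2}{2\sigma^2}\le\sum_j\Big(\frac{4F^2}{\sigma^2}+\|\xi_j\|^2\Big).$$

The right side has mean at most $A$, so failures add at most 1 to the expected loss. With (15) and $3.2+1.74+1=5.94$, the objective value of this latent-variable model is at most

$$\alpha nh+I_n+\gamma_n-0.06+\frac{n\lambda}{2\sigma^2}.\tag{16}$$

**General activations.** Take a sequence $(u_c)$ that is dense in sup-norm among continuous maps from the compact input set into the ball of radius $F$. For every $\nu$, it is $L^2(\nu)$-dense among measurable maps into that ball. By dominated convergence, $\lambda\to0$ as $K\to\infty$. Choose $K$ with $n\lambda/(2\sigma^2)<0.03$. Applying Lemma B.1(b) below to (16) proves the first claim of Theorem 4.3.

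**Explicit ReLU width.** Run the $K$ networks in parallel through layers $1,\dots,L-1$. Add one first-layer unit with zero weights and bias $z$. Its output $z_+$ suffices, since $g(z,x)=g(z_+,x)$.

In layer 2, add for each $c$ the units $(z_+-a_c-w_c/4)_+$ and $(a_c-w_c/4-z_+)_+$. Their sum is proportional to $\beta_c(z_+)$. Copy them forward to layer $L-1$. Layer $L$ computes the $2KS$ positive parts in $g$, and the output layer forms their signed sums. The width is at most $K\max(M_0+2,2S)$, so Lemma B.1(a) proves the second claim. ∎

**Proof of Theorem 4.1.** By Theorem 4.3, every $\eta$-minimizer has $\Gamma_\alpha\le\gamma_n+\eta$ once $M$ is large. Part (i) then follows from Theorem 4.2(a). For part (ii), (5) and $1-\alpha=s(n-k)/n$ give

$$\frac\Delta n+\frac\Gamma{s(n-k)}=\frac{\Gamma+(1-\alpha)\Delta}{(1-\alpha)n}=\frac{\Gamma_\alpha}{(1-\alpha)n}.$$

Now apply Theorem 4.2(b). ∎

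### A.4 Proof for Networks of Any Width (Corollary 4.4)

Theorem 4.2(b) with $k=\lfloor n/2\rfloor$, together with $\iota_k\le2I_n/n$, gives

$$n\mathcal R\le4\big(\epsilon_1(q)-nh\big)+\Delta.\tag{17}$$

**The objective.** Set $\tau^2=\sigma^2/(n\Lambda^2)$ and use the prior $\mathcal N(0,(B^2+\tau^2)\mathrm{Id})$. For any $\theta^0$ in the box, the posterior $\mathcal N(\theta^0,\tau^2\mathrm{Id})$ has KL cost at most $\frac G2\log(1+B^2/\tau^2)\le G\ell$. Given the task, its expected loss is at most

$$nh+\frac n{\sigma^2}\big(\|f_{\theta^0}-f\|_\nu^2+\Lambda^2G\tau^2\big).$$

Choosing the best center for each episode is at least as good as choosing the best center for each task. Hence $\inf\epsilon_1-nh\le n\lambda^*/\sigma^2+G+G\ell$.

**The overfit.** The backbone has a sup-norm net $\mathcal U$ of radius $\sigma/n$ and size at most $e^{G\ell}$. Let $\xi\in\mathbb R^{nS}$ collect the noise. If $l(f_\theta)\le l(f)$, the residual vector of $f_\theta$ has norm at most $\sigma\|\xi\|$. Its nearest net point $u$ then satisfies $l(u)\le l(f_\theta)+\|\xi\|/\sqrt n+1/(2n)$. So, for every $\theta$,

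$$l(f)-l(f_\theta)\le\log\Big(1+\sum_{u\in\mathcal U}e^{l(f)-l(u)}\Big)+\frac{\|\xi\|}{\sqrt n}+\frac1{2n}.$$

Each exponential has mean one. Jensen's inequality and $S\le G$ give $\Delta\le G\ell+\log2+\sqrt S+\frac12\le G\ell+3G$. Substituting both bounds into (17) proves the corollary. ∎

### A.5 Proof for the Lower Bound (Theorem 4.5)

Let $c=(\gamma/n)^{1/4}\le1$. Take $f_\theta(x)=\theta^\top x$ with $x\sim\mathcal N(\mathbf 1,c^2\mathrm{Id})$ in $\mathbb R^G$. The task parameter is $\theta^\circ=b\mathbf 1/G$, where $b\sim\mathcal N(0,1)$. We will take $G$ large.

**The oracle.** Put $v_j=\mathbf 1^\top x_j/G$, which tends to 1 in $L^2$ as $G\to\infty$. The posterior variance of $b$ is $(1+\sum_{j\le k}v_j^2)^{-1}$, so $\mathcal E_k\to1/(2(k+1))$. By (2), $\mathcal P_k\le\mathcal E_k/2$. This proves the first claim for large $G$.

**The gap.** Use the prior $\mathcal N(0,\mathrm{Id}/G)$ and its exact posterior. With design matrix $X$, the gap is

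$$\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\mathrm{Id}+vv^\top)\,\|\,\mathcal N(0,\mathrm{Id}+XX^\top/G)\big).$$

The integrand is at most $\frac12(\|v\|^2+\operatorname{tr}XX^\top/G)$, which is bounded in $L^2$ uniformly in $G$. Also $XX^\top/G\to\mathbf 1\mathbf 1^\top+c^2\mathrm{Id}$ in probability. So the gap converges to

$$\frac12\sum_{i=1}^n\Big(\log(1+t_i)-\frac{t_i}{1+t_i}\Big)\le\frac{nc^4}4=\frac\gamma4,$$

where $t_i\le c^2$ is $c^2$ divided by the $i$th eigenvalue of $\mathrm{Id}+\mathbf 1\mathbf 1^\top$. By (4), $\inf\Gamma\le\gamma/2$ for large $G$.

**The risk.** Suppose $\Gamma\le\gamma$ but $\mathcal R<10^{-5}c^2$. With $e=\theta-\theta^\circ$, a Gaussian integral gives

$$1-d^2(f_\theta,f)=\Big(1+\frac{c^2\|e\|^2}4\Big)^{-1/2}\exp\Big(-\frac{(\mathbf 1^\top e)^2}{8+2c^2\|e\|^2}\Big).$$

Thus $d^2\ge c^2/1000$ whenever $\|e\|\ge0.1$ or $|\mathbf 1^\top e|\ge0.1$. By Markov's inequality, this event has probability at most $0.01$. For large $G$, also $\mathbb P(\|\theta^\circ\|>0.1)\le0.01$.

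By (11) and Lemma A.1, $\mathrm{KL}(\bar q\|\pi_0)\le\Gamma$. Pinsker's inequality puts $\bar q$ and $\pi_0$ within $0.01$ in total variation. Since $\mathbf 1^\top\theta^\circ=b$ and $\mathbb P(b\ge1)>0.15$, we obtain

$$\pi_0(\|\theta\|>0.2)\le0.03,\qquad\pi_0(\mathbf 1^\top\theta\ge0.9)\ge0.13,\qquad\pi_0(\mathbf 1^\top\theta\le-0.9)\ge0.13.$$

One of the two half-lines is at distance at least $0.9$ from the mean, so $\operatorname{Var}_{\pi_0}(\mathbf 1^\top\theta)>0.1$. Because $\pi_0$ is diagonal, this variance is the trace of its covariance. Hence $\mathbb E_{\pi_0}\|\theta\|^2>0.1$.

Every Gaussian vector satisfies $\mathbb E\|\theta\|^4\le3(\mathbb E\|\theta\|^2)^2$. The Paley–Zygmund inequality therefore gives $\pi_0(\|\theta\|^2>0.05)\ge1/12$. This contradicts $\pi_0(\|\theta\|>0.2)\le0.03$. ∎

## B. Detailed Derivations

### B.1 Embedding a Latent-Variable Model in the NIW Family

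Take the inputs and backbone of Assumption W, with activation $\varsigma$. Let $z\in\mathbb R^r$ have a Gaussian prior $\pi$ with identity covariance, and Gaussian posteriors $\tilde q_D$ of the permitted covariance type. For a measurable decoder $g(z,x)$, suppose

$$V=\alpha\,\mathbb E\,l(g(z,\cdot))+\mathbb E\,\mathrm{KL}(\tilde q_D\|\pi)<\infty.$$

Call $g$ *realized at width $M$* if it is such an MLP of width at most $M$, in which $r$ first-layer biases are nonconstant affine functions of $z_1,\dots,z_r$ respectively and all other parameters are fixed.

**Lemma B.1.** *(a) If $g$ is realized at width $M$, then $\inf\epsilon_\alpha\le V$ at that width.*

*(b) For every $g$, $\limsup_{M\to\infty}\inf\epsilon_\alpha\le V$. For ReLU, this also holds with weights clipped to $[-B,B]$.*

*Proof.* (a) Pad the layers to width $M$ with unused units. Give the $r$ biases the prior and posteriors induced by $z$. Give every other parameter its fixed value plus independent noise $\tau\zeta_i$, with $\zeta_i\sim\mathcal N(0,1)$, under both prior and posterior. The prior is then a diagonal Gaussian, and the KL term is unchanged.

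For $\tau\le1$, the output norm is at most a constant times $(1+\|\zeta\|)^{L+1}(1+\|z\|)$. Finiteness of the expected KL term implies $\mathbb E\|z\|^2<\infty$. By dominated convergence, the expected loss tends to that of $g$ as $\tau\to0$. Equation (4) completes the argument.

(b) Let $P$ be the law of $(z,x_j)$, with $j$ uniform on $\{1,\dots,n\}$. Then $g\in L^2(P)$, and the expected loss is continuous in this norm. It suffices to approximate $g$ in $L^2(P)$ by realized decoders.

Hornik [10, Theorem 1] proves that one-hidden-layer networks with a bounded, nonconstant activation are dense in $L^2$ of any finite measure on Euclidean space. The function $t\mapsto\varsigma(t+a)-\varsigma(t)$ is bounded. It is nonconstant for some $a$, since otherwise $\varsigma$ would be affine. Thus $g$ is approximated by bounded, continuous one-hidden-layer $\varsigma$-networks $g_1(z,x)$.

Since $\varsigma$ is Lipschitz and nonconstant, it has a nonzero derivative at some $t_0$. The maps

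$$e_\tau(v)=\frac{\varsigma(t_0+\tau v)-\varsigma(t_0)}{\tau\,\varsigma'(t_0)}$$

are uniformly Lipschitz and converge pointwise to the identity as $\tau\to0$. Apply $e_\tau$ to each coordinate of $(z,x)$, $L-1$ times, and then apply $g_1$. This decoder is realized, with first-layer biases $t_0+\tau z_j$. It converges boundedly to $g_1$, which proves the claim for unconstrained weights.

For clipped ReLU weights, start from a realized decoder. Multiply the weights of hidden layer $i$ by $t$ and its biases by $t^i$, which multiplies its activations by $t^i$. For small $t>0$, all fixed hidden parameters lie inside the box. Restore the output by replicating the units of layer $L$ and dividing the required output weights among the copies. Produce the output bias in the same way from constant units.

Clipping now affects only the $r$ random biases, and amounts to clipping their original values at $\pm B/t$. The decoder is Lipschitz in these biases, so the effect vanishes in $L^2(P)$ as $t\to0$. The argument of (a) then applies unchanged. ∎

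### B.2 Finitely Many Episodes

For independent episodes $D^1,\dots,D^N$, the objective is

$$\alpha\sum_i\mathbb E_{q_i}l_i(f_{\theta_i})+\mathrm{KL}\Big(q(\phi)\prod_iq_i(\theta_i)\ \Big\|\ p(\phi)\prod_ip(\theta_i|\phi)\Big),$$

where $p(\phi)$ is a fixed, proper NIW law. Draw $i$ uniformly and set $(\mathcal T,D,\theta)=(\mathcal T_i,D^i,\theta_i)$. Define $\mathcal K$ as the expected KL term divided by $N$. Then

$$N\mathcal K\ge I(\theta_{1:N};D^{1:N})\ge\sum_iI(\theta_i;D^i)\ge N\,I(\theta;D).$$

The second inequality uses independence of the episodes, and the third uses convexity in the channel. Also, $\theta$ is independent of $\mathcal T$ given $D$. The three properties in Section A.1 hold, so Theorem 4.2 applies.

By Theorem 4.3, we can fix a feasible $q^\circ$ with $\Gamma_\alpha(q^\circ)\le\gamma_n$. Using it as a competitor for each sample and taking expectations gives

$$\Gamma_\alpha\le\gamma_n+\eta+C/N,\qquad C=\mathrm{KL}\big(q^\circ(\phi)\|p(\phi)\big)<\infty.$$

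The proof of Theorem 4.1 now goes through as before. ∎

### B.3 The Gap for Gaussian Process Tasks

Let $z=(z_1,\dots,z_r)$ and $g(z,\cdot)=b_0+\sum_{1\le j\le r}z_jb_j$. Take $\tilde q_D$ to be the exact conditional law of $z$ given $D$, which is Gaussian. Then $(z,D)$ has its true joint law, so for $\alpha=1$,

$$V=nh+\frac n{2\sigma^2}\sum_{j>r}\|b_j\|_\nu^2+I(z;D).$$

Data processing gives $I(z;D)\le I_n$. Apply Lemma B.1(b) and let $r\to\infty$. Since $\Gamma\ge0$, we conclude that $\inf\Gamma\to0$ as $M\to\infty$. ∎
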